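# Spectral Stability and Generalization of Transductive Learning Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning on graphs and hypergraphs is usually transductive: the labelled vertices are drawn without replacement from a fixed network. The standard bounds for a $\beta$-stable algorithm in this setting contain a term $\beta\sqrt n$, where $n$ is the smaller of the training and test sizes. They also say little about methods that propagate labels, for which $\beta$ need not be small. In this paper, we bound the generalization gap in terms of the eigenvalues of a matrix that records how much each vertex influences the loss at each other vertex. The matrix may be nonsymmetric and may depend on the training set. As a consequence, the worst-case gap of a $\beta$-stable transductive algorithm at confidence $1-\delta$ has order $\min\{1,\beta\ln(1/\delta)+\sqrt{\ln(1/\delta)/n}\}$, with matching upper and lower bounds. The analysis shows that only directed cycles of influence can make the gap exceed the sampling error. It also shows that the leave-one-out error of Laplacian label propagation estimates the test error at the hold-out rate on every connected graph or hypergraph, whatever its spectral gap.

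## 1 Introduction

Document classification in citation networks, attribute prediction in social networks and the annotation of proteins share a common form. A network is given, some of its vertices are labelled, and the other labels are to be predicted. The available methods include harmonic interpolation [1], Laplacian regularization [2], label spreading on hypergraphs [3] and hypergraph neural networks [4]. Many recent networks also receive the known labels as input features [5]. The usual statistical model for these problems is transduction, in which the training set is a uniformly random subset of the vertices of a prescribed size.

Algorithmic stability is a natural tool for this model. Suppose that exchanging one training vertex with one test vertex changes every loss by at most $\beta$, and let $n$ be the smaller of the two sample sizes. El-Yaniv and Pechyony [6] and Cortes et al. [7] showed that, for losses in $[0,1]$ and with probability $1-\delta$, the test error exceeds the training error by

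$$
O\Big(\beta+\big(\beta\sqrt n+1/\sqrt n\big)\sqrt{\ln(1/\delta)}\Big). \tag{1}
$$

This bound leaves two questions. The first is the correct dependence on $\beta$, since (1) is vacuous already at $\beta=n^{-1/2}$. The second is what should replace $\beta$ when labels are propagated. A label may then have a large effect on a few neighbours, and the label of a hub may have a large effect on every vertex. In either case $\beta$ is of constant order, although the algorithm may generalize well.

In this paper, we answer both questions. We replace $\beta$ by an influence matrix and prove an exponential inequality whose penalty is a log-determinant. The coefficient of $\ln(1/\delta)$ in the resulting bound is a spectral radius, which can be far smaller than the bounds given by the largest entry or the operator norm. Uniform stability is the rank-one case. There we improve (1) to

$$
6\beta+22\beta\ln(1/\delta)+\sqrt{2\ln(1/\delta)/n},
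$$

and we show that this order is optimal for every ratio of training size to test size.

Section 2 discusses earlier work. Section 3 describes the model and defines influence matrices. Section 4 proves the main inequality, the generalization bounds and the lower bound. Section 5 applies the results to hypergraph networks and label propagation, and Section 6 concludes.

## 2 Related Work

For independent samples, a bound of the form (1) is due to Bousquet and Elisseeff [8]. Feldman and Vondrák [9] and Bousquet et al. [10] reduced the factor $\sqrt n$ to logarithmic factors. Nguyen-Cung and Nguyen [11] recently removed the last logarithm, and matching lower bounds appear in [12, 13]. The upper bounds of [8–11] measure all interactions by a single worst-case coefficient. Locally elastic stability [14] allows the sensitivity to depend on the examples involved, again for independent samples.

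The closest work to ours is [11]. Its authors interpret an exponential moment as the expected number of fixed points of a random threshold map on the discrete cube. They control this number by summing over all possible second fixed points. We take the fixed-point interpretation from them. The difference is that we bound from below the probability that a given fixed point is the only one, by comparing it with the probability that a random directed graph is acyclic. This comparison adapts the equivalence between threshold and cascade models of Kempe et al. [15]. It is what allows arbitrary and sample-dependent matrices. Two older results are related in spirit, although we do not use them. A Boolean network with an acyclic interaction graph has a unique fixed point [16], and a determinant appears in the change-of-variables formula for Gaussian measures [17].

In the transductive setting, (1) has been applied to graph convolution networks in [18]. Oberman [19] analyses graph regularization using the bounds of [9, 10]. Another line of work bounds the complexity of the hypothesis class; see [20] and the references therein. For a centred form of Laplacian regularization, the stability bound of Belkin et al. [2] deteriorates as the second smallest Laplacian eigenvalue decreases. Johnson and Zhang [21] give bounds in expectation in terms of the trace of a graph kernel. Our bounds in Section 5 hold with high probability and need no assumption on the spectral gap or the degrees.

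## 3 Transductive Learning Algorithms

### 3.1 Random Splits

Let $V=\{1,\dots,N\}$ be a set of vertices with fixed features and labels, and let $N=m+u$ with $m,u\ge1$. The training set $S$ is uniformly distributed over the $m$-element subsets of $V$. The test set is $U=V\setminus S$. We write

$$
n=\min\{m,u\}.
$$

An *exchange* moves one vertex from $S$ to $U$ and one from $U$ to $S$. Two training sets $S$ and $S'$ are connected by $|S\triangle S'|/2$ exchanges, where $\triangle$ is the symmetric difference. We denote the $i$-th unit vector by $\mathbf e_i$ and the all-ones vector by $\mathbf 1$.

### 3.2 The Loss Function

Let $\ell_i(S)\in[0,1]$ be the loss at vertex $i$ of the algorithm trained on $S$. We use nothing about the algorithm other than these functions. A randomized algorithm is treated by conditioning on its seed. The training error, the test error and the generalization gap are

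$$
R_{\rm tr}(S)=\frac1m\sum_{i\in S}\ell_i(S),\qquad
R_{\rm te}(S)=\frac1u\sum_{j\in U}\ell_j(S),\qquad
G(S)=R_{\rm te}(S)-R_{\rm tr}(S).
$$

We also need the second moment

$$
\sigma_S^2=\frac1{mu}\sum_{i\in S}\sum_{j\in U}\big(\ell_j(S)-\ell_i(S)\big)^2
\le\min\{1,\;R_{\rm tr}(S)+R_{\rm te}(S)\}. \tag{2}
$$

The algorithm is *uniformly $\beta$-stable* if no exchange changes any $\ell_i$ by more than $\beta$.

### 3.3 The Influence Matrix

An $N\times N$ matrix $B(S)$ with nonnegative entries is an *influence matrix at $S$* if

$$
|\ell_i(S)-\ell_i(S')|\le\sum_{j\in S\triangle S'}B_{ij}(S)
\quad\text{for every training set $S'$ and every } i\in S\triangle S'. \tag{3}
$$

Such a matrix always exists, since the identity satisfies (3). We fix one for each $S$. No relation is required between the matrices at different training sets.

Given $S$, let $v$ and $v'$ be independent and uniform on $S$ and $U$, respectively. Define

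$$
\Pi_S=\mathbb E\big[(\mathbf e_v+\mathbf e_{v'})(\mathbf e_v+\mathbf e_{v'})^\top\mid S\big],
\qquad W_S=B(S)\,\Pi_S .
$$

The diagonal entries of $\Pi_S$ are $1/m$ on $S$ and $1/u$ on $U$. The entries between $S$ and $U$ are $1/(mu)$, and all others are zero. If $\mu_1,\dots,\mu_N$ are the complex eigenvalues of $W_S$, we set

$$
\tau_S=\operatorname{tr}W_S,\qquad
\nu_S=\Big(\sum_a|\mu_a|^2\Big)^{1/2},\qquad
\rho_S=\max_a|\mu_a| .
$$

For a uniformly $\beta$-stable algorithm we may take $B(S)=\frac\beta2\mathbf 1\mathbf 1^\top$. Since $\mathbf 1^\top\Pi_S\mathbf 1=4$, this gives

$$
\tau_S=\nu_S=\rho_S=2\beta. \tag{4}
$$

These quantities can be much smaller than the uniform stability coefficient. For example, if one hub $j$ determines all the losses, we may take $B(S)=\mathbf 1\mathbf e_j^\top$. Then all three quantities are at most $2/n$, whereas the uniform coefficient can equal $1$.

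## 4 Main Results

We first prove an inequality on the discrete cube. We then transfer it to random splits and show that its consequence for uniform stability cannot be improved.

### 4.1 A Cycle Inequality

Let $M$ be a nonnegative $n\times n$ matrix and write $[n]=\{1,\dots,n\}$. A *cycle* of length $r\ge1$ is a sequence $(k_1,\dots,k_r)$ of distinct indices, taken up to rotation. Its weight is $M_{k_1k_2}M_{k_2k_3}\cdots M_{k_rk_1}$. In particular, a cycle of length one is a loop with weight $M_{kk}$. Let $\operatorname{Cyc}(M)$ be the total weight of all cycles. The cycles of length $r$ contribute at most $\operatorname{tr}(M^r)/r$, so

$$
\operatorname{Cyc}(M)\le-\ln\det(I-M)\quad\text{if $M$ has spectral radius less than }1. \tag{5}
$$

We will use the following classical correlation inequality.

**Proposition 1 (Harris's inequality [22]).** *Let $E_1,\dots,E_q$ be events determined by finitely many independent $\{0,1\}$-valued variables. If the indicator of each event is nonincreasing in every variable, then $P(\bigcap_aE_a)\ge\prod_aP(E_a)$.*

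For $T\subseteq[n]$, write $M_k(T)=\sum_{l\in T}M_{kl}$. A nonempty set $T$ is a *trap* for a vector $\zeta\in[0,\infty)^n$ if $\zeta_k\le M_k(T)$ for all $k\in T$.

**Lemma 2.** *If $\zeta_1,\dots,\zeta_n$ are independent exponential variables with mean one, then*

$$
P(\zeta\text{ has no trap})\ge e^{-\operatorname{Cyc}(M)}.
$$

*Proof.* Define $T_0=[n]$ and

$$
T_{s+1}=\{k\in T_s:\zeta_k\le M_k(T_s)\}.
$$

By induction, every trap is contained in every $T_s$. Hence there is no trap if $T_n=\emptyset$.

Let $\mathcal D$ be the random directed graph that contains each arc $(k,l)$, loops included, independently with probability $h(M_{kl})$, where $h(a)=1-e^{-a}$. The probability that $k$ has no arc into a fixed set $T$ is $e^{-M_k(T)}$. Define $T'_0=[n]$ and

$$
T'_{s+1}=\{k\in T'_s:k\text{ has an arc into }T'_s\}.
$$

If $\mathcal D$ is acyclic, every nonempty set contains a vertex with no arc into that set, and so $T'_n=\emptyset$.

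Fix a chain $[n]=t_0\supseteq t_1\supseteq\dots\supseteq t_n=\emptyset$, and put $M_k(t_{-1})=\infty$. The sequence $(T_s)$ equals this chain exactly when

$$
M_k(t_s)<\zeta_k\le M_k(t_{s-1})\quad\text{for all }0\le s<n\text{ and }k\in t_s\setminus t_{s+1}.
$$

The sequence $(T'_s)$ equals the chain exactly when each such $k$ has no arc into $t_s$ and, if $s\ge1$, has an arc into $t_{s-1}$. In both cases the conditions for different $k$ are independent, and the condition for $k$ has probability $e^{-M_k(t_s)}-e^{-M_k(t_{s-1})}$. Summing over all chains, we get

$$
P(\zeta\text{ has no trap})\ge P(T_n=\emptyset)=P(T'_n=\emptyset)\ge P(\mathcal D\text{ is acyclic}).
$$

Next, $h(a)h(b)\le h(ab)$ for all $a,b\ge0$. For $b\ge1$ this follows from monotonicity. For $b\le1$, concavity gives $h(ab)\ge b\,h(a)\ge h(b)h(a)$. Thus a cycle of weight $w$ is absent from $\mathcal D$ with probability at least $1-h(w)=e^{-w}$. Applying Proposition 1 to the events that the individual cycles are absent completes the proof. ∎

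For $x\in\{-1,1\}^n$ and $T\subseteq[n]$, let $x^T$ be obtained from $x$ by flipping the coordinates in $T$.

**Theorem 3 (Cycle Inequality).** *Let $g_1,\dots,g_n$ be real functions on $\{-1,1\}^n$. Suppose that for each $x$ there is a nonnegative matrix $A(x)$ such that*

$$
g_k(x)+g_k(x^T)\le\sum_{l\in T}A_{kl}(x)\quad\text{for all }T\subseteq[n]\text{ and }k\in T. \tag{6}
$$

*Then, for uniformly distributed $x$ and every $\lambda>0$,*

$$
\mathbb E\exp\Big(\lambda\sum_kg_k(x)-\frac{\lambda^2}2\sum_kg_k(x)^2-\operatorname{Cyc}\big(2\lambda A(x)\big)\Big)\le1 .
$$

*Proof.* Let $\xi_1,\dots,\xi_n$ be independent logistic variables, so that $P(\xi_k>a)=1/(1+e^a)$. They are symmetric about zero. For each point $x$ of the cube, set

$$
s_k(x)=x_k\xi_k+2\lambda g_k(x),
$$

and call $x$ *accepted* if $s_k(x)>0$ for all $k$. Fix $x$ and abbreviate $g_k=g_k(x)$. Since $\cosh a\le e^{a^2/2}$,

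$$
P(x\text{ is accepted})=\prod_k\frac{e^{\lambda g_k}}{2\cosh(\lambda g_k)}
\ge2^{-n}\exp\Big(\lambda\sum_kg_k-\frac{\lambda^2}2\sum_kg_k^2\Big). \tag{7}
$$

Conditionally on $x$ being accepted, the variables $s_k(x)$ are independent. Each of them stochastically dominates an exponential variable with mean one, because for $a\ge0$,

$$
P\big(s_k(x)>a\mid s_k(x)>0\big)=\frac{1+e^{-2\lambda g_k}}{1+e^{a-2\lambda g_k}}\ge e^{-a}.
$$

Suppose that another point $x^T$, with $T\ne\emptyset$, is also accepted. For $k\in T$, the terms containing $\xi_k$ cancel in $s_k(x)+s_k(x^T)$. By (6),

$$
s_k(x)<s_k(x)+s_k(x^T)=2\lambda\big(g_k(x)+g_k(x^T)\big)\le2\lambda\sum_{l\in T}A_{kl}(x).
$$

So $T$ is a trap for $s(x)$ with respect to $M=2\lambda A(x)$. Increasing the coordinates of a vector cannot create a trap. Therefore Lemma 2 and the stochastic domination yield

$$
P(x\text{ is the only accepted point}\mid x\text{ is accepted})\ge e^{-\operatorname{Cyc}(2\lambda A(x))}. \tag{8}
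$$

The events "$x$ is the only accepted point" are disjoint for different $x$. Multiplying (7) by (8) and summing over $x$ proves the theorem. ∎

### 4.2 Generalization Gap

We pass from splits to the cube by the usual pairing argument. Given $S$, draw $v_1,\dots,v_n$ uniformly without replacement from $S$. Independently, draw $v'_1,\dots,v'_n$ uniformly without replacement from $U$. Put

$$
P_k=\{v_k,v'_k\},\qquad S_0=S\setminus\{v_1,\dots,v_n\},\qquad g_k=\ell_{v'_k}(S)-\ell_{v_k}(S).
$$

Let $x_k=1$ if $v_k<v'_k$, and $x_k=-1$ otherwise. We call $(S_0,P_1,\dots,P_n)$ the *frame*. Once the frame is fixed, $S=S(x)$ and $g_k=g_k(x)$ are functions of $x$.

**Lemma 4 (Pairing).** *The vector $x$ is uniform on $\{-1,1\}^n$ and independent of the frame. We have $\mathbb E[g_k\mid S]=G(S)$ and $\mathbb E[g_k^2\mid S]=\sigma_S^2$. Moreover, $S(x)\triangle S(x^T)=\bigcup_{l\in T}P_l$, and for $k\in T$,*

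$$
|g_k(x)+g_k(x^T)|\le\sum_{i\in P_k}\big|\ell_i(S(x))-\ell_i(S(x^T))\big|. \tag{9}
$$

*Proof.* All possible values of $(S,v_1,\dots,v_n,v'_1,\dots,v'_n)$ are equally likely. They correspond bijectively to the choices of a frame and a sign vector, which proves the first claim. Given $S$, the pair $(v_k,v'_k)$ is uniform on $S\times U$, which gives the two expectations. Flipping $x_l$ exchanges the two vertices of $P_l$. Hence, for $k\in T$,

$$
g_k(x^T)=\ell_{v_k}(S(x^T))-\ell_{v'_k}(S(x^T)),
$$

where $v_k$ and $v'_k$ refer to $x$. The remaining claims follow. ∎

Let $z_k=\mathbf e_{v_k}+\mathbf e_{v'_k}$ and $A_{kl}=z_k^\top B(S)z_l$. By (3) and (9), condition (6) holds with this matrix, both for $(g_k)$ and for $(-g_k)$. For $t>0$, define

$$
\Psi_S(t)=\frac1e\sum_{r\ge1}\frac{(2et)^r}{r}\operatorname{tr}(W_S^r)\in[0,\infty].
$$

All terms are nonnegative. When $2et\rho_S<1$, we have $\Psi_S(t)=-e^{-1}\ln\det(I-2etW_S)$.

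**Lemma 5.** *For every $\lambda>0$, we have $\mathbb E[\operatorname{Cyc}(2\lambda A)\mid S]\le\Psi_S(\lambda n)$.*

*Proof.* Write $(a)_r=a(a-1)\cdots(a-r+1)$. For $r\le n$ there are $(n)_r/r$ cycles of length $r$, and all of them have the same expected weight. With $B=B(S)$, the $A$-weight of the cycle $(1,\dots,r)$ is

$$
\operatorname{tr}\big(z_1z_1^\top B\,z_2z_2^\top B\cdots z_rz_r^\top B\big)\ge0 .
$$

If the vertices were drawn with replacement, its conditional expectation would be $\operatorname{tr}((\Pi_SB)^r)=\operatorname{tr}(W_S^r)$. Drawing without replacement multiplies the probability of any outcome by at most $m^ru^r/((m)_r(u)_r)$. With $\bar n=\max\{m,u\}\ge r$, we have

$$
(n)_r\,\frac{m^ru^r}{(m)_r(u)_r}=n^r\frac{\bar n^r}{(\bar n)_r}\le n^r\frac{r^r}{r!}\le n^re^{r-1}.
$$

The cycles of length $r$ therefore contribute at most $e^{r-1}(2\lambda n)^r\operatorname{tr}(W_S^r)/r$. Summing over $r$ gives the result. ∎

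We can now state the main result.

**Theorem 6 (Generalization Gap).** *For every transductive algorithm, every choice of influence matrices and every $t>0$,*

$$
\mathbb E\exp\Big(tG(S)-\frac{t^2\sigma_S^2}{2n}-\Psi_S(t)\Big)\le1. \tag{10}
$$

*Let $0<\delta<1$ and $p=\ln(1/\delta)$. Then the following hold.*

*(a) Fix $\sigma,\nu,\rho>0$. Outside an event of probability at most $\delta$, the conditions $\sigma_S\le\sigma$, $\nu_S\le\nu$ and $\rho_S\le\rho$ imply*

$$
G(S)\le2\tau_S+\sigma\sqrt{2p/n}+7\nu\sqrt p+11\rho p .
$$

*(b) Suppose that, for every $S$, the matrix $B(S)$ is symmetric positive semidefinite and $\rho_S\le\rho$. For each fixed $\eta>0$, with probability at least $1-\delta$,*

$$
G(S)\le3\tau_S+\frac\eta2\sigma_S^2+\frac p{\eta n}+11\rho p .
$$

*All three statements also hold with $-G$ in place of $G$.*

*Proof.* Apply Theorem 3 conditionally on the frame, with $\lambda=t/n$, and average over the frame. By Jensen's inequality, the bound remains true when the exponent is replaced by its conditional expectation given $S$. Lemmas 4 and 5 then give (10). The same argument with $-g_k$ handles $-G$.

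By Markov's inequality, for each fixed $t$ we have, with probability at least $1-\delta$,

$$
G(S)\le\frac{\Psi_S(t)}t+\frac{t\sigma_S^2}{2n}+\frac pt. \tag{11}
$$

For (a), let $w=\sigma^2/(2n)+4e\nu^2$ and $t=\min\{\sqrt{p/w},\,1/(4e\rho)\}$. Under the stated conditions, $\operatorname{tr}(W_S^r)\le\nu^2\rho^{r-2}$ for $r\ge2$. Since $2et\rho\le1/2$,

$$
\Psi_S(t)\le2t\tau_S+4et^2\nu^2\sum_{r\ge2}\frac{2^{2-r}}r\le2t\tau_S+4et^2\nu^2 .
$$

The right side of (11) is thus at most

$$
2\tau_S+tw+p/t\le2\tau_S+2\sqrt{pw}+4e\rho p .
$$

Finally, $2\sqrt{pw}\le\sigma\sqrt{2p/n}+4\sqrt e\,\nu\sqrt p$, while $4\sqrt e<7$ and $4e<11$.

For (b), the matrix $W_S$ has the same eigenvalues as $\Pi_S^{1/2}B(S)\Pi_S^{1/2}$, and these are nonnegative. Hence $\operatorname{tr}(W_S^r)\le\tau_S\rho^{r-1}$. For $t=\min\{\eta n,\,1/(4e\rho)\}$ we get

$$
\Psi_S(t)\le2t\tau_S\sum_{r\ge1}\frac{2^{1-r}}r=(4\ln2)\,t\tau_S\le3t\tau_S .
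$$

Substituting this into (11) proves (b). ∎

The trace term cannot be omitted. The memorizing algorithm $\ell_i(S)=\mathbb 1\{i\notin S\}$ has $G=1$. With $B=I$ it has $\tau_S=2$, while $\rho_S\le2/n$ and $\nu_S\le2/\sqrt n$.

**Corollary 7 (Uniform Stability).** *For a uniformly $\beta$-stable algorithm, each of the following holds with probability at least $1-\delta$, where $p=\ln(1/\delta)$:*

$$
R_{\rm te}\le R_{\rm tr}+6\beta+22\beta p+\sqrt{2p/n}, \tag{12}
$$

$$
R_{\rm te}\le2R_{\rm tr}+9\beta+33\beta p+\frac{9p}{4n}. \tag{13}
$$

*Proof.* Use Theorem 6(b) together with (2) and (4). Take $\eta=\sqrt{2p/n}$ for (12), and take $\eta=2/3$ and rearrange for (13). ∎

At fixed confidence, (12) tends to zero whenever $\beta\to0$ and $n\to\infty$, whereas (1) requires $\beta\sqrt n\to0$. The order of (12) can also be obtained by combining Lemma 4 with the theorem of [11]. That route does not give Theorem 6, because it sees only the largest interaction. To make the comparison with [11] direct, we record what Theorem 3 gives for independent variables.

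**Corollary 8 (Independent Samples).** *Let $Z=(Z_1,\dots,Z_n)$ have independent coordinates, and let $f_1,\dots,f_n$ satisfy $\mathbb E[f_k(Z)\mid (Z_l)_{l\ne k}]=0$. Suppose that changing $Z_k$ changes $f_k$ by at most $c_k$, and that changing $Z_l$, $l\ne k$, changes $f_k$ by at most $b_{kl}$. Put $b_{kk}=0$. If $\lambda>0$ and $4\lambda b$ has spectral radius less than one, then*

$$
\ln\mathbb E\,e^{\lambda\sum_kf_k(Z)}\le\frac{\lambda^2}2\sum_kc_k^2-\ln\det(I-4\lambda b).
$$

*Proof.* Take independent copies $Z^{+1}$ and $Z^{-1}$ of $Z$ and an independent uniform sign vector $x$. Let $Z(x)=(Z_k^{x_k})_k$ and

$$
g_k(x)=f_k(Z(x))-f_k(Z(x^{\{k\}})).
$$

Then $|g_k|\le c_k$. For $k\in T$,

$$
g_k(x)+g_k(x^T)=\big[f_k(Z(x))-f_k(Z(x^{T\setminus\{k\}}))\big]+\big[f_k(Z(x^T))-f_k(Z(x^{\{k\}}))\big]\le2\sum_{l\in T}b_{kl}.
$$

Apply Theorem 3 with $A=2b$, conditionally on the two copies, and use (5). The unselected coordinates form an independent copy of $Z(x)$, so $\mathbb E[g_k\mid Z(x)]=f_k(Z(x))$. Jensen's inequality completes the proof. ∎

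If $b_{kl}\le\beta$, the determinant term is at most $-\ln(1-4\lambda n\beta)\le8\lambda n\beta$ for $\lambda\le1/(8n\beta)$. Hence

$$
\sum_kf_k(Z)\le\Big(2p\sum_kc_k^2\Big)^{1/2}+8n\beta(p+1)
$$

with probability at least $1-e^{-p}$. This is the logarithm-free rate of [11] for bounded summands. If $b$ is strictly lower triangular, the $f_k$ are martingale differences and the determinant equals one, however large the entries of $b$ are. We then recover the Azuma–Hoeffding inequality up to a constant.

### 4.3 Optimality

The next theorem shows that (12) has the right order. Its first construction rewards a rare random feature that is unusually well aligned with the training set. This idea is used for independent samples in [12].

**Theorem 9 (Lower Bound).** *Let $\beta\ge0$ and $8\le p\le n$. There is a uniformly $\beta$-stable algorithm with losses in $[0,1]$ such that*

$$
P\Big(G(S)\ge\tfrac1{256}\min\big\{1,\;\beta p+\sqrt{p/n}\big\}\Big)\ge e^{-p}.
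$$

*Proof.* Any functions $\ell_i(S)\in[0,1]$ are the losses of an algorithm: take all labels equal to zero, use the absolute loss, and predict $\ell_i(S)$ at vertex $i$. The transformation $\ell'_i(S)=1-\ell_i(V\setminus S)$ interchanges $m$ and $u$ and preserves stability and the distribution of $G$. We may therefore assume $m=n$. Let $d=\lfloor p/8\rfloor$, so that $p/16\le d\le m/8$. We give one construction for each term.

First, let $X$ be binomial with parameters $m$ and $1/2$, and let $q(a)=P(X\ge a)$. For integers $0\le a\le3m/4$,

$$
\frac{P(X=a+1)}{P(X=a)}=\frac{m-a}{a+1}\ge\frac14,
$$

and hence $q(a)\le5q(a+1)$. With $r=\lceil5m/8\rceil$, this gives $q(r+d)\ge5^{-d}q(r)$.

Let $J=\lceil1/(2q(r))\rceil$, and let $C_1,\dots,C_J$ be independent uniformly random subsets of $V$. Define

$$
\psi_a(S)=\min\{1,\;\beta(|S\cap C_a|-r)_+\},\qquad
\ell_i(S)=1-\max_{1\le a\le J}\psi_a(S)\,\mathbb 1\{i\in C_a\}.
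$$

An exchange changes each $|S\cap C_a|$ by at most one, so these losses are uniformly $\beta$-stable. For fixed $S$, let $F_a$ be the event that

$$
|S\cap C_a|\ge r+d,\qquad |U\cap C_a|\le u/2,\qquad |S\cap C_{a'}|<r\ \text{ for all }a'\ne a .
$$

The three conditions are independent. Their probabilities are at least $5^{-d}q(r)$, $1/2$ and $1-(J-1)q(r)\ge1/2$, respectively. The events $F_a$ are disjoint, so their union has probability at least $5^{-d}/8\ge e^{-p}$. On $F_a$,

$$
G(S)=\psi_a(S)\Big(\frac{|S\cap C_a|}m-\frac{|U\cap C_a|}u\Big)\ge\frac18\min\{1,\beta d\}\ge\frac1{128}\min\{1,\beta p\}.
$$

By averaging, there is a fixed choice of $C_1,\dots,C_J$ for which this lower bound holds with probability at least $e^{-p}$ over $S$.

Second, let $C$ be a uniformly random subset of $V$ and put $\ell_i=\mathbb 1\{i\notin C\}$. These losses do not depend on $S$. For fixed $S$, the quantity $2|S\cap C|-m$ is a sum of $m$ independent signs. Split the signs into $d$ blocks, each of size at least $m/(2d)$.

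A sum $Y$ of $s$ independent signs has $\mathbb EY^2=s$ and $\mathbb EY^4\le3s^2$. By symmetry and the Paley–Zygmund inequality, $P(Y\ge\sqrt s/2)\ge3/32$. Thus, with probability at least $\frac12(3/32)^d\ge e^{-p}$, we have both $2|S\cap C|-m\ge\sqrt{md/8}$ and $|U\cap C|\le u/2$. In that case

$$
G(S)\ge\sqrt{d/(32m)}\ge\tfrac1{23}\sqrt{p/n}.
$$

Again we fix $C$ by averaging. The better of the two constructions proves the theorem. ∎

## 5 Examples

We illustrate the theory on two families of methods for which the uniform stability coefficient need not tend to zero.

### 5.1 Hypergraphs

Let $H$ be the incidence matrix of a hypergraph on $V$ with no isolated vertices or empty hyperedges. Let $D_V$ and $D_E$ be the diagonal matrices of vertex degrees and hyperedge sizes. The normalized filter

$$
\Theta=D_V^{-1/2}HD_E^{-1}H^\top D_V^{-1/2}
$$

is symmetric, has nonnegative entries, and has its eigenvalues in $[0,1]$ [3]. The same is true of $K=\sum_{r\ge0}\gamma_r\Theta^r$ whenever $\gamma_r\ge0$ and $\sum_r\gamma_r\le1$. Throughout this section, the labels satisfy $y_i\in[0,1]$.

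### 5.2 Effect of Label Inputs

Consider a model with parameters $\theta$ and an input vector $z\in[0,1]^N$. Let $\phi_i(\theta,z)\in[0,1]$ be its loss at vertex $i$. The algorithm learns $\theta(S)$ and feeds in the known labels, so that $\ell_i(S)=\phi_i(\theta(S),z^S)$, where $z_j^S=y_j\mathbb 1\{j\in S\}$. We make two assumptions.

1. For all $i$ and $z$, an exchange changes $\phi_i(\theta(S),z)$ by at most $\beta$.
2. For all $i,S,z,z'$, we have $|\phi_i(\theta(S),z)-\phi_i(\theta(S),z')|\le L\sum_jK_{ij}|z_j-z'_j|$.

With a Lipschitz loss, the label spreading method of [3] satisfies these assumptions with $\beta=0$ and $K=(1-\alpha)(I-\alpha\Theta)^{-1}$, where $0<\alpha<1$. For a network with $r$ layers $X\mapsto\varphi(\Theta XQ)$ and a $1$-Lipschitz activation $\varphi$, the second assumption holds with $K=\Theta^r$. There $L$ is the Lipschitz constant of the loss times a bound on the product of the spectral norms of the weights.

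**Corollary 10.** *Let $d_S=\frac1m\sum_{i\in S}K_{ii}+\frac1u\sum_{i\in U}K_{ii}$ and $p=\ln(1/\delta)$. Under the two assumptions, with probability at least $1-\delta$,*

$$
G(S)\le6Ld_S+6\beta+22\Big(\beta+\frac Ln\Big)p+\sqrt{2p/n}.
$$

*Proof.* Changing first the input and then the parameters shows that $B=LK+\frac\beta2\mathbf 1\mathbf 1^\top$ satisfies (3). This matrix is positive semidefinite. Let $\Delta_S$ be the diagonal part of $\Pi_S$. Since $(a+b)(a+b)^\top\preceq2aa^\top+2bb^\top$, we have $\Pi_S\preceq2\Delta_S\preceq(2/n)I$. Therefore

$$
\tau_S\le2Ld_S+2\beta,\qquad \rho_S\le2L/n+2\beta .
$$

Now apply Theorem 6(b) with $\eta=\sqrt{2p/n}$. ∎

The mean of $d_S$ is $2\operatorname{tr}(K)/N$, so the cost of label inputs is governed by the average self-influence. A uniform stability bound depends instead on the largest entry of $K$. For $K=\Theta^r$, a single component consisting of one hyperedge on two vertices makes that entry at least $1/2$, regardless of the rest of the hypergraph.

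### 5.3 Effect of the Spectral Gap

Let $w_{ij}\ge0$ be the symmetric weights of a connected graph on $V$. For a connected hypergraph one may take $w=HD_E^{-1}H^\top$. For nonempty $S$ and $\kappa\in(0,\infty]$, let $f_S$ minimize

$$
\kappa\sum_{i\in S}(f(i)-y_i)^2+\sum_{i<j}w_{ij}(f(i)-f(j))^2 .
$$

The case $\kappa=\infty$ means that $f=y$ on $S$, which is the harmonic solution of [1]. Its training error carries no information, so we consider the leave-one-out error.

Let $m\ge2$, and let $\phi:[0,1]^2\to[0,1]$ be $1$-Lipschitz in its first argument. Put

$$
\ell_i(S)=\phi\big(f_{S\setminus\{i\}}(i),y_i\big).
$$

Then $R_{\rm te}$ is the test error of $f_S$, and $R_{\rm tr}$ is its leave-one-out error, which we denote by $R_{\rm loo}$.

**Lemma 11.** *For each $i$ there is a random ordering $\omega_i$ of $V\setminus\{i\}$, whose law does not depend on $S$, such that $f_{S\setminus\{i\}}(i)$ is the expected label of the first element of $\omega_i$ that lies in $S$.*

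*Proof.* Run the continuous-time random walk with jump rates $w_{ij}$, $j\ne i$. Mark its position at the times of an independent Poisson process of rate $\kappa$. If $\kappa=\infty$, mark every vertex visited. By connectivity, every vertex is eventually marked almost surely.

For a nonempty set $S'$, let $F(i)$ be the expected label of the first marked vertex in $S'$ when the walk starts at $i$. For finite $\kappa$, conditioning on the first jump or mark gives

$$
\sum_jw_{ij}(F(j)-F(i))+\kappa\,\mathbb 1\{i\in S'\}(y_i-F(i))=0 .
$$

For $\kappa=\infty$, we have $F=y$ on $S'$, and the first sum vanishes for $i\notin S'$. These are the optimality conditions for $f_{S'}$, and by connectivity they have a unique solution. So $F=f_{S'}$. Let $\omega_i$ list the vertices other than $i$ in the order in which the walk from $i$ first marks them, and take $S'=S\setminus\{i\}$. ∎

The next proof relies on the freedom to let the matrix in Theorem 3 depend on the sample.

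**Theorem 12 (Label Propagation).** *For every connected weighted graph, every $\kappa\in(0,\infty]$ and every labelling, with probability at least $1-\delta$,*

$$
|R_{\rm te}-R_{\rm loo}|\le100\sqrt{\frac{\ln(3/\delta)}n}.
$$

*Proof.* Let $p=\ln(3/\delta)>1$. We may assume $n>10^4p$, since otherwise the claim is trivial. Set $\lambda=\frac1{48}\sqrt{p/n}$ and $\varepsilon=8\lambda$, so that $1/n\le\varepsilon\le1$. Use the pairing of Lemma 4, and draw the orderings $\omega_i$ independently of each other and of everything else.

The *scan* of $i$ is the initial segment of $\omega_i$ up to and including its first element in $S$. Let $Q_k$ be the set of indices $l$ such that $P_l$ meets the scan of some vertex of $P_k$. With $P_\omega$ denoting probability over the orderings, define

$$
a_{kl}=P_\omega(l\in Q_k),\qquad c_l=\sum_ka_{kl},\qquad Y=\sum_l\min\{1,\varepsilon c_l\},\qquad\bar Y=\mathbb E[Y\mid S].
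$$

*Step 1: the cycle weight.* If $T\cap Q_k=\emptyset$, flipping the coordinates in $T$ does not change the scans of the two vertices of $P_k$. By Lemma 11, the Lipschitz condition and (9), for $k\in T$,

$$
|g_k(x)+g_k(x^T)|\le2\sum_{l\in T}a_{kl}.
$$

The left side is also at most $2$. Call $l$ *heavy* if $\varepsilon c_l>1$, and *light* otherwise. For light $k$, set $A_{kl}=2a_{kl}$ for all $l$. For heavy $k$, set $A_{kk}=2$ and $A_{kl}=0$ for $l\ne k$. Then (6) holds for both $(g_k)$ and $(-g_k)$.

The loops of $2\lambda A$ have total weight at most $4\lambda(\#\{\text{heavy }l\}+\operatorname{tr}a)$. A longer cycle of positive weight uses only light indices. The restriction $M$ of $2\lambda A$ to the light indices has entries at most $4\lambda$, and its $l$-th column sums to at most $\varepsilon c_l/2\le1/2$. Bounding one factor in each closed walk by $4\lambda$, we get for $r\ge2$

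$$
\operatorname{tr}(M^r)\le4\lambda\,\mathbf 1^\top M^{r-1}\mathbf 1\le4\lambda\,2^{2-r}\sum_{l\text{ light}}\frac{\varepsilon c_l}2 .
$$

Since $\sum_{r\ge2}2^{2-r}/r\le1$, it follows that

$$
\operatorname{Cyc}(2\lambda A)\le4\lambda(Y+\operatorname{tr}a). \tag{14}
$$

*Step 2: the diagonal.* Let $\pi(i,j)$ be the probability, given $S$, that $j$ lies in the scan of $i$. For all $k$ and $l$,

$$
a_{kk}\le\pi(v_k,v'_k)+\pi(v'_k,v_k),\qquad 2a_{kl}\ge\pi(v_k,v'_l)+\pi(v'_k,v_l).
$$

Given $S$, every pair $(v_k,v'_l)$ is uniform on $S\times U$. Hence $\mathbb E[a_{kk}\mid S]\le2\mathbb E[a_{kl}\mid S]$. Sum over $k$, average over $l$, and use $c_l/n\le\min\{1,\varepsilon c_l\}$. This gives $\mathbb E[\operatorname{tr}a\mid S]\le2\bar Y$. By Theorem 3, Lemma 4, (14) and Jensen's inequality,

$$
\mathbb E\exp\big(\pm\lambda nG(S)-\lambda^2n/2-12\lambda\bar Y\big)\le1. \tag{15}
$$

*Step 3: the tail of $\bar Y$.* Let $\mathcal I$ contain each $k\in[n]$ independently with probability $\varepsilon$, and let $Z=|\bigcup_{k\in\mathcal I}Q_k|$. Given the frame and $x$, an index $l$ belongs to this union with probability

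$$
1-\prod_k(1-\varepsilon a_{kl})\ge1-e^{-\varepsilon c_l}\ge\tfrac12\min\{1,\varepsilon c_l\}.
$$

Thus $\bar Y\le2\mathbb E[Z\mid S]$.

Now fix the frame, the set $\mathcal I$ and the orderings. Perform the $2|\mathcal I|$ scans of the vertices in $\bigcup_{k\in\mathcal I}P_k$ in a fixed order, revealing $x_l$ when a vertex of $P_l$ is first met. The number of revealed signs is $Z$. Each newly revealed sign ends the current scan with conditional probability $1/2$. So $Z$ is stochastically dominated by a sum of $2|\mathcal I|$ independent geometric variables $\Gamma$ with $P(\Gamma=j)=2^{-j}$, $j\ge1$.

Since $\mathbb E(4/3)^\Gamma=2$ and $e^{1/4}<4/3$,

$$
\mathbb E\,e^{\bar Y/8}\le\mathbb E\,e^{Z/4}\le\mathbb E\,4^{|\mathcal I|}=(1+3\varepsilon)^n\le e^{24\lambda n}. \tag{16}
$$

Apply Markov's inequality to (16) and to both cases of (15). With probability at least $1-3e^{-p}=1-\delta$, we have $\bar Y\le192\lambda n+8p$ and

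$$
|G(S)|\le\frac p{\lambda n}+\frac\lambda2+2304\lambda+\frac{96p}n
\le\Big(48+\frac1{96}+48+0.96\Big)\sqrt{\frac pn}<100\sqrt{\frac pn}.\qquad∎
$$

By a union bound, if one of $J$ fixed choices of $(w,\kappa)$ is selected by minimizing the leave-one-out error, then its test error is within $200\sqrt{\ln(3J/\delta)/n}$ of the best choice with probability at least $1-\delta$. No labels need to be set aside for validation.

## 6 Conclusion

We have bounded the generalization gap of a transductive algorithm through the spectrum of its influence matrix. The rank-one case and the matching lower bound determine the optimal high-probability rate under uniform stability and sampling without replacement. The underlying cycle inequality also covers hubs, label inputs and sample-dependent neighbourhoods, and it gives a guarantee for label propagation that does not involve the spectral gap.

Several questions remain. 1) Condition (3) compares $S$ with every other training set. It would be useful to know whether bounds on the spectra of the single-exchange sensitivities are enough. 2) Our matrices are nonnegative, so they ignore cancellation. A signed version could be sharper for filters with negative entries. 3) Theorem 12 relies on a random-walk representation. Nonlinear regularizers, such as total variation on hypergraphs, would need a different way to construct influence matrices.
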